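# Tight Runtime Bounds for Neuroevolution with Online Fitness Evaluation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Warwicker and Witt (GECCO 2024) introduced an online model of neuroevolution in which each iteration reveals one random training point. For the benchmark Half at resolution $r$, they bounded the optimisation time under local mutation by $O(r\log r)$. For harmonic mutation, they obtained only an approximation guarantee.

We determine how far these results can be improved. With harmonic mutation, the expected time until an optimal solution is first evaluated is $\Theta(r^{k/(k+1)})$, where $k$ counts the degrees of freedom of the target. This is proved for hemispheres in constant dimension, and for constantly many arcs with one neuron per arc. In the plane, it gives $\Theta(\sqrt r)$ for Half, $\Theta(r^{2/3})$ for Quarter and $\Theta(r^{4/5})$ for TwoQuarters. For a single arc, it also holds when bias and bend both evolve. On average over targets of the same type, no algorithm is asymptotically faster. For planar Half with $r$ divisible by four, we further obtain the exact leading constant, a tight $\Theta(r)$ bound for local mutation, and the optimal rate at which the error decreases.

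## CCS CONCEPTS

• **Theory of Computation** → Theory of randomized search heuristics.

## KEYWORDS

Neuroevolution, Runtime analysis, Dynamic fitness, Lower bounds

## 1 INTRODUCTION

Neuroevolution trains artificial neural networks (ANNs) by mutation and selection. Its runtime analysis began with Fischer, Larsen and Witt [7], who studied the (1+1) Neuroevolution Algorithm ((1+1) NA) on classification problems over the unit sphere. They discretised the parameters at resolution $r$ and proved polylogarithmic bounds for the harmonic mutation operator of [5, 6]. Later theory has addressed architecture search [13] and the regret of neuroevolution with online weight updates [11].

Fischer, Warwicker and Witt [8] added a bend to each neuron, which yields the bias-invariant algorithm BINA. They also proposed an online fitness function based on a training set that grows by one point per iteration. For online Half, they proved two bounds, each conditional on an event of high probability. Local mutation finds the optimum in expected time $O(r\log r)$, and harmonic mutation reaches error $O(1/\log r)$ in expected time $O(\log^2 r)$. They identified the plateaus between training points as the obstacle to better bounds. We know of no later improvement.

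Sampled training sets have also been analysed in genetic programming [12], and error rates of order $1/t$ after $t$ samples are well understood in learning theory [9]. Such rates suggest that $\Omega(r)$ iterations are unavoidable. However, the optimisation time ends at the first visit to an optimum, which may come long before the data identify it.

Our first contribution is to determine this time. After $t$ samples, the error-free solutions form a plateau on which a fraction of about $(t/r)^k$ is optimal, where $k$ counts the degrees of freedom of the target. We prove that harmonic mutation searches this plateau as efficiently as independent uniform sampling, up to a constant factor. The optimisation time is therefore $\Theta(r^{k/(k+1)})$, without the logarithmic overhead that this operator usually incurs. A matching average-case lower bound holds for all algorithms. Table 1 lists the consequences.

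| Algorithm | Online problem | Expected time |
|---|---|---|
| Local (1+1) NA, no bias | Half, $D=2$ | $\Theta(r)$ |
| (1+1) NA, no bias | Half, $D=2$ | $(1+o(1))\,\pi\sqrt{r/2}$ |
| (1+1) NA, no bias | Half, constant dimension $D$ | $\Theta(r^{1-1/D})$ |
| (1+1) NA; BINA, fixed or variable bias | Fraction$_c$, $D=2$ | $\Theta(r^{2/3})$ |
| (1+1) NA; BINA, common fixed bias | $N$ arcs, $N$ neurons, constant $N$ | $\Theta(r^{2N/(2N+1)})$ |

*Table 1: Results of this paper. The first two rows assume that 4 divides $r$, and the second uses mutation probability $1/2$.*

Our second contribution sharpens both online theorems of [8], for $r$ divisible by four. Local mutation takes time $\Theta(r)$. Under harmonic mutation, the expected error after $\Theta(\log^2 r)$ steps is $\Theta(1/\log^2 r)$.

Section 2 defines the model, and Section 3 proves the general lower bound. Section 4 analyses harmonic mutation. Section 5 treats local mutation and the approximation error.

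## 2 PRELIMINARIES

The dimension $D$, the number $N$ of neurons and the target are fixed, and $r\to\infty$. We put $L=\ln r$, and $\tilde O(\cdot)$ hides constant powers of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $r^{-\omega(1)}$.

### 2.1 ANN Topology

Inputs lie on the unit sphere in $\mathbb R^D$, which carries the uniform probability measure. The network outputs the OR of its neurons. A *perceptron* with unit normal $w$ and bias $b\in[-1,1]$ classifies $s$ positively if $\langle w,s\rangle\ge b$. A *V-neuron* [8] also has a bend $\theta\in[0,\pi]$. It classifies $s$ positively if the angle between $w$ and $s-bw$ is at most $\theta$.

For $D=2$, either neuron selects an arc centred at the polar angle $\varphi$ of $w$. This arc has half-width $\alpha\in(0,\pi)$ exactly if $b=\cos\alpha$ for a perceptron, or $\theta=\arg(e^{i\alpha}-b)$ for a V-neuron. In the latter case,

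$$\frac{\partial\theta}{\partial\alpha}=\frac{1-b\cos\alpha}{|e^{i\alpha}-b|^2},\qquad \frac{\partial\theta}{\partial b}=\frac{\sin\alpha}{|e^{i\alpha}-b|^2}. \tag{1}$$

If $\alpha$ is bounded away from $0$ and $\pi$, both derivatives lie between positive constants, uniformly in $b\in[-1,1]$.

### 2.2 Algorithms

A search point has $n$ integer components. An angle component $j\in\{0,\dots,r-1\}$ represents $2\pi j/r$. A bias or bend component $j\in\{0,\dots,r\}$ represents $2j/r-1$ or $\pi j/r$, respectively. For $D>2$, we write $w$ in spherical coordinates. The azimuth in the last two dimensions is an angle component, and the other $D-2$ coordinates are encoded like bends.

The initial point $x_0$ is uniform. Step $t\ge1$ creates an offspring $y_t$ by mutating each component of $x_{t-1}$ independently with constant probability $p\in(0,1)$. Harmonic mutation adds $\pm j$, with a uniform sign, where $j\in\{1,\dots,r\}$ has probability $1/(jH_r)$ and $H_r$ is the $r$th harmonic number. Local mutation uses $j=1$. Addition is modulo $r$ for angles and modulo $r+1$ otherwise.

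The (1+1) NA uses perceptrons and BINA uses V-neurons, with $p=1/(2N)$ and $p=1/(3N)$, respectively, in [8]. A fixed bias does not count as a component.

### 2.3 Benchmark Functions

Half is the hemisphere $\{s: s_D\ge0\}$. On the circle, Fraction$_c$ is the arc $[0,2\pi c]$ for $0<c\le1/2$, and Quarter is Fraction$_{1/4}$. TwoQuarters is the union of Quarter and the opposite arc. We study three settings.

1. The (1+1) NA without bias and with $N=1$, on Half in dimension $D\ge2$. Here $n=k=D-1$.
2. The (1+1) NA, or BINA with a common fixed bias in $[-1,1]$, with $N$ neurons on a union of $N$ disjoint closed arcs with lengths in $(0,2\pi)$. Here $n=k=2N$.
3. BINA with variable bias and $N=1$, on Fraction$_c$. Here $n=3$ and $k=2$.

### 2.4 Fitness Function and Optimisation Time

Step $t$ reveals an independent uniform input $s_t$ and its label. Let $m_t(x)$ count the points among $s_1,\dots,s_t$ that $x$ misclassifies. The algorithm sets $x_t=y_t$ if $m_t(y_t)\le m_t(x_{t-1})$, and $x_t=x_{t-1}$ otherwise. The set $V_t$ of search points with $m_t(x)=0$ is the *version space* [14].

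Let $\operatorname{err}(x)$ be the measure of the inputs that $x$ misclassifies. Let $X^*$ be the set of real-valued parameter vectors with error zero, in the units of the representation. We write $d(x)$ for the maximum-norm distance from $x$ to $X^*$, with wrap-around in angle components only. As in [7], the optimal search points form the set $\mathrm{Opt}=\{x:d(x)<1\}$. With $y_0=x_0$, the *optimisation time* is

$$T=\min\{t\ge0: y_t\in\mathrm{Opt}\}.$$

Section 4.4 discusses the variant in which this point must also be accepted.

In Settings 1 and 2, $X^*$ consists of $N!$ points at mutual distance $\Omega(r)$, which differ by permutations of the neurons. Hence $|\mathrm{Opt}|=\Theta(1)$. Their non-angle components are at distance $\Omega(r)$ from $0$ and $r$.

In Setting 3, $X^*$ is a curve $\{(\varphi^*,b,\theta^*(b)):0\le b\le r\}$. By (1), $\theta^*$ has slope $\Theta(1)$, and it stays at distance $\Omega(r)$ from $0$ and $r$. For $1\le\Delta\le r$, each bias value thus occurs in $\Theta(\Delta^2)$ search points with $d(x)<\Delta$.

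**Lemma 2.1.** *The following hold in Settings 1–3.*

*(a) Let $U(\Delta)$ be the set of inputs misclassified by some real vector $x$ with $d(x)\le\Delta$. It has measure $O(\Delta/r)$.*

*(b) For $0<\Delta\le r$, there are $O(1)$ sets of inputs, each of measure $\Omega(\Delta/r)$, such that every $x$ with $d(x)\ge\Delta$ misclassifies one of them entirely.*

*(c) For $\Delta\ge1$, if all components but one are fixed, then $O(\Delta)$ values of the remaining one give $d(x)\le\Delta$.*

*In particular, $\operatorname{err}(x)=\Theta(d(x)/r)$.*

*Proof.* Part (c) follows from the description of $X^*$.

Consider Settings 2 and 3. Near $X^*$, the endpoints of the arcs depend Lipschitz-continuously on the parameters, which gives (a). For (b), take the $4N$ intervals of length $\varepsilon\Delta/r$ on either side of the target's endpoints, for a small constant $\varepsilon$. Suppose that each contains a correctly classified point. The positive region of $x$ is a union of at most $N$ arcs and has a boundary point near each of the $2N$ endpoints. So each neuron matches one target arc, up to $\varepsilon\Delta/r$ at both ends. The formulas of Section 2.1 give $d(x)<\Delta$.

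In Setting 1, spherical coordinates are non-singular at the optimal normal $e_D$. The angle $\gamma$ between $w$ and $e_D$ is therefore $\Theta(d(x)/r)$. Misclassified inputs satisfy $|s_D|\le\gamma$, which gives (a). Write $w=(v\sin\gamma,\cos\gamma)$ with a unit vector $v\in\mathbb R^{D-1}$. Some signed coordinate vector $v'$ satisfies $\langle v,v'\rangle\le-1/\sqrt D$. If $d(x)\ge\Delta$, then $x$ misclassifies all $s=(s',s_D)$ with $|s'/|s'|-v'|\le1/(2\sqrt D)$ and $0<s_D<\varepsilon\Delta/r$. These $2(D-1)$ sets prove (b). □

Let $\|x-y\|$ be the largest *cyclic* distance between corresponding components. Let $Q(x,y)$ be the probability that harmonic mutation turns $x$ into $y$. The matrix $Q$ is symmetric. A component moves to a given value at cyclic distance $j\ge1$ with probability between $p/(2jH_r)$ and $p/(jH_r)$. Hence, if $x$ and $y$ differ in at most $i$ components,

$$Q(x,y)=\Omega\big((L(1+\|x-y\|))^{-i}\big). \tag{2}$$

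For the offspring $y$ of any $x$, and for $\Delta\ge1$ and $j>0$,

$$\operatorname{Prob}[\|y-x\|\ge j\text{ and }d(y)\le\Delta]=O(\Delta/j). \tag{3}$$

To see (3), take a union bound over the component that moves by at least $j$, condition on the others, and apply Lemma 2.1(c).

Finally, let $X$ be a sum of independent indicators with mean $\mu$. Markov's inequality for $e^{X}$ and $e^{-X}$ gives

$$\operatorname{Prob}[X>2\mu+\lambda\text{ or }X<\mu/2-\lambda]\le2e^{-\lambda-\mu/8}. \tag{4}$$

## 3 A LOWER BOUND FOR ALL ALGORITHMS

In this section, an algorithm is any randomised rule that names one search point $y_t$ per step. It may inspect all labelled samples revealed so far and use unlimited computation. The argument adapts the classical technique of counting labellings (see, e.g., [2]).

**Lemma 3.1.** *Consider $M$ targets such that no search point is optimal for two of them. Suppose that they almost surely label the first $i$ inputs in at most $g(i)$ ways. For a uniformly chosen target, every algorithm satisfies $\operatorname{Prob}[y_i\in\mathrm{Opt}]\le g(i)/M$.*

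*Proof.* Fix the inputs and the random choices of the algorithm. Then $y_i$ depends only on the first $i$ labels. It takes at most $g(i)$ values, each optimal for at most one target. □

**Theorem 3.2.** *In each of Settings 1–3, every fixed neighbourhood of the target contains a family of targets of the same type on which every algorithm needs average expected time $\Omega(r^{k/(k+1)})$. For $D=2$ and $4\mid r$, the average over the $r$ grid rotations of Half in Setting 1 is at least $(2/3-o(1))\sqrt r$.*

*Proof.* Choose $x^*\in X^*$. Shift $k$ of its components independently by multiples of a large constant, up to $\varepsilon r$ for a small constant $\varepsilon$. In Setting 3, these components are the angle and the bend. The resulting vectors define $M=\Omega(r^k)$ targets. No search point is optimal for two of them; in Setting 3, this follows from (1).

A union of $N$ arcs produces at most $2N$ label changes around the circle. Hemispheres label $i$ points in general position in $2\sum_{j<D}\binom{i-1}{j}$ ways [4]. In both cases, $g(i)=O(i^k)$ for $i\ge1$. Lemma 3.1 gives $\operatorname{Prob}[T\le t]=O((t+1)^{k+1}/r^k)$, which proves the first claim.

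For the rotations of Half, we have $M=r$, $g(0)=1$ and $g(i)=2i$. Thus $\operatorname{Prob}[T>t]\ge1-(t+1)^2/r$. Summing over $t<\sqrt r$ proves the second claim. □

## 4 ANALYSIS OF HARMONIC MUTATION

Throughout this section, we consider Settings 1–3 and put

$$\tau=r^{k/(k+1)},\qquad \rho=r^{1/(k+1)},\qquad W=\lceil\sqrt\rho\,\rceil.$$

Note that $\tau=\rho^k=r/\rho$. We first obtain the upper bound up to logarithmic factors. We then remove these factors by studying periods in which the version space does not change.

### 4.1 Reaching the Version Space

Call the sample sequence *typical* if, for all search points $x$ and all $t\le r$,

$$t\operatorname{err}(x)/2-L^2\le m_t(x)\le2t\operatorname{err}(x)+L^2. \tag{5}$$

By (4) and a union bound, this holds w.o.p. Let $\Delta_t=L^{n+3}r/t$ and $A=k(n+4)+2$. Let $t^*$ be $\tau L^A$, rounded up to a multiple of $W$.

**Lemma 4.1.** *For a typical sequence, $V_t\subseteq\{d\le\Delta_t\}$ for all $1\le t\le r$, and w.o.p. $d(x_t)\le\Delta_t$ for all these $t$. Moreover, $\mathrm E[(T-t^*)^+]=o(1)$.*

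*Proof.* The inclusion follows from (5) and Lemma 2.1.

Consider a parent $x$ and a nearest point of $X^*$. For a small constant $\varepsilon$, there are $\Omega((1+d(x))^n)$ search points within distance $\varepsilon d(x)+1$ of that point. Each such point $y$ satisfies $\operatorname{err}(y)\le\operatorname{err}(x)/8+O(1/r)$. By (2), mutation creates one of them with probability $\Omega(L^{-n})$. In that case, (5) gives

$$m_t(y)\le t\operatorname{err}(x)/4+O(1)+L^2\le m_t(x)/2+2L^2.$$

W.o.p., such a step occurs in every $\lceil L^{n+2}\rceil$ consecutive steps up to time $r$. The value $m_t(x_t)$ starts at zero and grows by at most one per step. It therefore remains $O(L^{n+2})$, and (5) yields $d(x_t)\le\Delta_t$.

From any $x$, an optimal point can be reached by changing at most $k$ components by $O(1+d(x))$. For $t\ge\tau$ and $d(x)\le\Delta_t$, this mutation has probability $\Omega(L^{-k(n+4)}/\tau)$ by (2). Hence $T\le t^*$ w.o.p. From any state and for any samples, the expected remaining time is $O((Lr)^k)$. This proves the last claim. □

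Let $R_t=r/(tL^{A+2})$. Call a typical sequence *good* if $s_t\notin U(R_t)$ for all $t\le t^*$, and $V_t$ changes at most $L^{n+5}$ times up to time $t^*$. For a good sequence,

$$\{d\le R_t\}\subseteq V_t\subseteq\{d\le\Delta_t\}\qquad(1\le t\le t^*). \tag{6}$$

**Lemma 4.2.** *The sample sequence is good with probability $1-O(L^{-A-1})$.*

*Proof.* By Lemma 2.1(a), the first condition fails with probability $\sum_{t\le t^*}O(R_t/r)=O(L^{-A-1})$. For a typical sequence, a change at time $t\ge2$ requires $s_t\in U(\Delta_{t-1})$. These events are independent, and their probabilities sum to $O(L^{n+4})$. Now apply (4). □

Divide the steps up to $t^*$ into *windows* $(u,u+W]$, where $W$ divides $u$. A window is *quiet* if $u\ge2W$ and $V_t$ is constant for $u-W\le t\le u+W$. Step $0$ and the steps of all other windows are *exceptional*. A good sequence has $\tilde O(W)$ exceptional steps. A symmetry argument lets us discard them.

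**Lemma 4.3.** *With probability $1-o(1)$, no exceptional step evaluates an optimal point.*

*Proof.* Rotate the target in the last two dimensions by a uniformly random multiple of $2\pi/r$. Condition on the labelled samples up to time $t^*$ and on the random choices of the algorithm. This determines the set $\mathcal E$ of exceptional steps and all evaluated points. The rotation remains uniform on the set $\mathcal J$ of rotations consistent with the labels.

Each search point is optimal for $O(1)$ rotations. Hence, with probability $O(\rho^{-1/4})$, we have both $|\mathcal E|/|\mathcal J|\le\rho^{-1/4}$ and an optimal evaluation in an exceptional step.

Rotating the target, the samples and all angle components together maps runs to equally likely runs. The same bound therefore holds for the unrotated target. For a good sequence, all rotations by at most $R_{t^*}$ grid steps are consistent, so $|\mathcal E|/|\mathcal J|=\tilde O(\rho^{-1/2})$. Lemma 4.2 completes the proof. □

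### 4.2 Searching the Version Space

In Setting 3, the version space is a long thin tube, and we cannot rely on the algorithm mixing over all of it. The following lemma, a form of the standard entropy-increase argument, only needs mixing within blocks.

**Lemma 4.4.** *Let $(X_s)$ be a Markov chain with symmetric transition matrix $K$ on a finite set $V$, which is partitioned into blocks. Suppose that $K(x,y)\ge\delta/|B|$ whenever $x$ and $y$ lie in the same block $B$, where $0<\delta<1$. Let $q:V\to[0,M]$, and let $\bar q(x)$ be the average of $q$ over the block of $x$. Then, for every initial distribution,*

$$\sum_{s<W}\big|\mathrm E[q(X_s)]-\mathrm E[\bar q(X_s)]\big|\le M\sqrt{W\ln|V|/\delta}.$$

*Proof.* Let $\Pi$ be the matrix that moves to a uniform point of the current block. Then $K=\delta\Pi+(1-\delta)K'$ with $K'$ doubly stochastic. Let $\mu_s$ be the law of $X_s$, and let $\epsilon_s$ be its total variation distance from $\mu_s\Pi$. Entropy is concave and is not decreased by $K'$, so

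$$\operatorname{Ent}(\mu_{s+1})-\operatorname{Ent}(\mu_s)\ge\delta\big(\operatorname{Ent}(\mu_s\Pi)-\operatorname{Ent}(\mu_s)\big)=\delta\operatorname{KL}(\mu_s\,\|\,\mu_s\Pi)\ge2\delta\epsilon_s^2.$$

The last step is Pinsker's inequality. Thus $\sum_s\epsilon_s^2\le\ln|V|/(2\delta)$. The $s$th term in the claim is at most $M\epsilon_s$, and the Cauchy–Schwarz inequality finishes the proof. □

Fix a good sequence and a quiet window $(u,u+W]$. All estimates below are uniform in these choices. Write $V=V_u$, $R=R_u$ and $\Delta=\Delta_u$. Then $\Delta=\tilde O(R)$, $\rho=\tilde O(R)$ and $R\le r/W$.

During $[u-W,u+W]$, the algorithm never leaves $V$ once it has entered it. It then follows a Markov chain with $K(x,y)=Q(x,y)$ for distinct $x,y\in V$. In particular, $K$ is symmetric.

Call a step *long* if its offspring lies in $V$ and every component moves by cyclic distance at least $R/4$. Long steps are accepted. If $d(x)\le2\Delta$, then (6) provides $\Omega(R^n)$ destinations for a long step, all within distance $O(\Delta)$ of $x$. By (2), a step from $x$ is long with probability $\Omega((R/(L\Delta))^n)$. We may therefore fix $S=\tilde O(1)$, independent of the window, such that any $S$ consecutive steps from such parents contain a long step w.o.p.

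An *arrival* occurs at a time $t$ in the window if

- $x_{t-S}\in V$;
- $x_t$ is optimal, but $x_{t-S},\dots,x_{t-1}$ are not;
- one of the steps $t-S+1,\dots,t$ is long.

For $x\in V$, let $q(x)$ be the probability of an arrival at time $t$, given $x_{t-S}=x$. The window is *successful* if an arrival occurs in $[u+S,u+W]$.

**Lemma 4.5.** *Let $h$ be the probability that the window is successful, given any history up to time $u$ with $x_u\in V$.*

*(a) We have $q(x)=\tilde O(R^{-k})$ for all $x\in V$.*

*(b) In Settings 1 and 2, $h=(1+o(1))\,a_uW|\mathrm{Opt}|/|V|$, where*

$$a_u=\Big(1-p+\frac{p\ln R}{L}\Big)^k-(1-p)^k=\Theta(1).$$

*(c) In all settings, $h=\Omega(W/\tau)$ if $V\subseteq\{d\le\rho\}$, and $h=O(W/\tau)$ if $V\supseteq\{d\le\rho\}$.*

*Proof.* Let $(X_s)$ be the chain with matrix $K$, and let $\operatorname{Prob}_z$ refer to the start $X_0=z$. We repeatedly use the following fact. In a product of non-negative matrices, suppose that one factor has entries at most $\eta$. Then every entry of the product is at most $\eta$ times the largest row sums of the factors to its left and the largest column sums of those to its right.

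*Step 1: the pointwise bound.* The part of $K$ formed by long steps has entries $O(R^{-n})$. Summing over the position of a long step, the chain moves from $x$ to a given $z$ in $S$ steps, one of them long, with probability $O(SR^{-n})$. This proves (a) in Settings 1 and 2.

In Setting 3, let $j=\|x-z\|\ge1$. Some step must have length at least $j/S$. By (3), the part of $K$ formed by such steps has row and column sums $O(S\Delta/j)$. Steps that have this length and are also long give entries $O(R^{-2}S/j)$. Summing over the positions of the two steps, which may coincide, improves the bound to $\tilde O(R^{-2}/j)$. There are $O(j)$ optimal points within distance $j$ of $x$. Summing over $z\in\mathrm{Opt}\setminus\{x\}$ thus costs a factor $O(L)$, and (a) follows.

*Step 2: blocks.* By (3) and a union bound,

$$\operatorname{Prob}_z\Big[\max_{s\le S}\|X_s-z\|\ge j\Big]=O(S^2\Delta/j). \tag{7}$$

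In Settings 1 and 2, partition $V$ according to the nearest point of $X^*$. Permuting the neurons maps these blocks to each other. So $|\mathrm{Opt}\cap B|/|B|=|\mathrm{Opt}|/|V|$ for each block $B$.

In Setting 3, let $\Lambda=\lceil S^2\Delta L^2\rceil=o(r)$. Divide the bias values into intervals of between $\Lambda$ and $2\Lambda$ values, and partition $V$ accordingly. Then $|\mathrm{Opt}\cap B|=\Theta(\Lambda)$.

In all settings, a block has diameter $\tilde O(R)$ and contains $\Omega(R^n)$ points. By (2), Lemma 4.4 applies with $1/\delta=\tilde O(1)$.

*Step 3: time reversal.* Let $G$ be the event that $X_1,\dots,X_S$ are not optimal and one of these $S$ steps is long. Since $K$ is symmetric, reversing paths gives

$$\sum_{x\in B}q(x)=\sum_{z\in\mathrm{Opt}}\operatorname{Prob}_z[G,\,X_S\in B]=\sum_{z\in\mathrm{Opt}\cap B}\operatorname{Prob}_z[G]+o(|\mathrm{Opt}\cap B|). \tag{8}$$

The error in the second equality is at most the sum, over $z\in\mathrm{Opt}$, of the probability that exactly one of $z$ and $X_S$ lies in $B$. In Settings 1 and 2, this is $O(S^2\Delta/r)=o(1)$ by (7). In Setting 3, there are $O(1)$ optimal points whose bias is at any given cyclic distance from the boundary of the interval. The error is then $O(\sum_{j\le r}S^2\Delta/j)=o(\Lambda)$.

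*Step 4: escaping from an optimum.* Let $z\in\mathrm{Opt}$, and let $y$ be its offspring. The long step required by $G$ occurs w.o.p., so only visits to $\mathrm{Opt}$ matter. For $1\le j\le r/2$,

$$\operatorname{Prob}[\|y-z\|\le j]=\Big(1-p+\frac{p\ln j}{L}\Big)^n+O(1/L).$$

Consider Settings 1 and 2. The event $G$ fails if $X_1=z$. The ranges $0<\|y-z\|<SL$ and $R-1<\|y-z\|<\Delta L$ have probability $O(\ln L/L)$. By (3), an offspring at distance at least $\Delta L$ is created and accepted with probability $O(1/L)$.

The remaining range, $SL\le\|y-z\|\le R-1$, has probability $a_u+o(1)$. All its offspring are accepted by (6), and each has probability at most $1/(SL)$. The probability of starting with one of them and having $X_s\in\mathrm{Opt}$ for some $1\le s\le S$ is therefore at most $S|\mathrm{Opt}|/(SL)=o(1)$. Hence $\operatorname{Prob}_z[G]=a_u+o(1)$.

In Setting 3, consider offspring that keep the bias and move both other components by between $R^{2/3}$ and $R-1$. They are accepted and have total probability $\Omega(1)$. Each has probability at most $R^{-4/3}$. By (7), the chain stays within distance $\Lambda$ of $z$ with probability $1-o(1)$, and this region contains $O(\Lambda)$ optimal points. Hence

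$$\operatorname{Prob}_z[G]\ge\Omega(1)-o(1)-O(S\Lambda R^{-4/3})=\Omega(1).$$

Inserting these estimates into (8), the average of $q$ over a block $B$ is

$$\bar q=(1+o(1))\,a_u\frac{|\mathrm{Opt}|}{|V|}\ \text{ in Settings 1 and 2},\qquad \bar q=\Theta\Big(\frac{\Lambda}{|B|}\Big)\ \text{ in Setting 3}. \tag{9}$$

By (6), $\bar q=\Omega(\Delta^{-k})$ in every case.

*Step 5: counting arrivals.* Let $Y$ count the arrivals in $[u+S,u+W]$. By (a) and Lemma 4.4,

$$\mathrm E[Y]=\sum_{s=0}^{W-S}\mathrm E[\bar q(x_{u+s})]\pm\tilde O(R^{-k}\sqrt W).$$

Two arrivals are more than $S$ steps apart. By the Markov property and (a), $\mathrm E[Y(Y-1)]=\tilde O(W^2R^{-2k})$. Both this quantity and the error term above are $o(W\Delta^{-k})$. Since $\mathrm E[Y]-\mathrm E[Y(Y-1)]\le h\le\mathrm E[Y]$, we obtain

$$h=(1+o(1))\sum_{s=0}^{W-S}\mathrm E[\bar q(x_{u+s})].$$

Now (9) gives (b). It also gives (c), because $\{d\le\rho\}$ contains $\Theta(\tau)$ search points in Settings 1 and 2, and $\Theta(\tau)$ per bias value in Setting 3. □

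### 4.3 The Optimisation Time

We can now prove the main result.

**Theorem 4.6.** *In Settings 1–3 with harmonic mutation, $\mathrm E[T]=\Theta(r^{k/(k+1)})$. In Settings 1 and 2, moreover, for $t=O(\tau)$,*

$$\operatorname{Prob}[T>t]=\mathrm E\Big[\exp\Big(-a\sum_{i=1}^t\frac{|\mathrm{Opt}|}{|V_i|}\Big)\Big]+o(1),\qquad a=\Big(1-\frac{pk}{k+1}\Big)^k-(1-p)^k, \tag{10}$$

*where $1/0$ is read as $\infty$.*

*Proof.* For $t\le t^*$, let $F_t$ be the event that no quiet window ending by time $t$ is successful. Clearly, $T>t$ implies $F_t$.

Fix a good sequence. By Lemma 4.1 and the choice of $S$, the following holds w.o.p. for all quiet windows: any $S$ consecutive steps in $(u-W,u+W]$ contain a long step. In particular, the algorithm is in $V_u$ from time $u-S$ on. Lemma 4.5 can thus be applied window by window. Up to an additive $r^{-\omega(1)}$, the probability of $F_t$ lies between the products of the lower and of the upper bounds on $1-h$.

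On the same event, if $T$ lies in a quiet window, then an arrival occurs at time $T$, because $\mathrm{Opt}\subseteq V_T$. If also $T\le t$ and $F_t$ holds, this arrival lies in the first $S$ steps of a window or in the last, incomplete window. By Lemma 4.5(a), this has probability $(t^*S/W+W)\,\tilde O(1/\tau)=o(1)$. Averaging over the sequences and using Lemmas 4.2 and 4.3, we get

$$\operatorname{Prob}[T>t]=\operatorname{Prob}[F_t\text{ and the sequence is good}]+o(1). \tag{11}$$

*Upper bound.* Let $\tau\le t\le t^*$. By Lemma 2.1(b), $V_{\lfloor t/2\rfloor}\subseteq\{d\le\rho\}$ fails with probability $O(e^{-\Omega(t\rho/r)})=O(e^{-\Omega(t/\tau)})$. Suppose that it holds and the sequence is good. Then $(t/2,t]$ contains $\Omega(t/W)$ quiet windows, each with $h=\Omega(W/\tau)$. Since $T>t$ implies $F_t$,

$$\operatorname{Prob}[T>t]=O(e^{-\Omega(t/\tau)})+O(L^{-A-1}).$$

Summing up to $t^*$ and using Lemma 4.1 gives, for $\lambda\ge1$,

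$$\mathrm E[(T-\lambda\tau)^+]\le\big(O(e^{-\Omega(\lambda)})+o(1)\big)\tau. \tag{12}$$

In particular, $\mathrm E[T]=O(\tau)$.

*Lower bound.* Let $t=\lfloor\eta\tau\rfloor$ for a constant $\eta>0$. By Lemma 2.1(a), $V_t\supseteq\{d\le\rho\}$ with probability $1-O(\eta)$. In this case, all quiet windows up to time $t$ have $h=O(W/\tau)$. By (11), $\operatorname{Prob}[T\le t]=O(\eta)+o(1)$. A sufficiently small $\eta$ gives $\mathrm E[T]=\Omega(\tau)$.

*The distribution.* In Settings 1 and 2, good sequences satisfy $1/|V_i|=\tilde O(1/\tau)$ for $i\le t^*$. Consider the exceptional steps, the last incomplete window and the windows starting before $\tau e^{-\sqrt L}$. Together they contribute $o(1)$ to the sum in (10) and to the success probabilities. In all other windows, $\ln R_u/L=1/(k+1)+o(1)$, so $a_u=a+o(1)$. Each $h$ is $o(1)$, so $1-h=e^{-(1+o(1))h}$. Finally, $e^{-(1+o(1))z}=e^{-z}+o(1)$ uniformly in $z\ge0$. Lemma 4.5(b) and (11) now give (10). □

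Equation (10) says that the algorithm behaves as if it drew independent uniform points from the version space at rate $a$. For planar Half, the resulting expectation has a closed form.

**Theorem 4.7.** *Let $D=2$ and $4\mid r$. In Setting 1 with harmonic mutation,*

$$\mathrm E[T]=(1+o(1))\,\frac\pi2\sqrt{r/p}.$$

*Proof.* Here $|\mathrm{Opt}|=1$ and $a=p/2$. Identify antipodal inputs. The samples then become uniform points on a circle of length $r/2$ in grid units, with the target's boundary at the origin. Up to an additive constant, $|V_t|$ is the length of the gap between samples that contains the origin.

Measure time in units of $\sigma=\sqrt{r/p}$ and length in units of $p\sigma/2$. The samples converge to a unit-rate Poisson process in space and time. Let $\ell(s)$ be the length of its gap around the origin at time $s$. Gap lengths are monotone, so convergence at finitely many times implies convergence of the sum in (10). Hence $T/\sigma$ converges in distribution to a variable $\zeta$ with

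$$\operatorname{Prob}[\zeta>s\mid\ell]=\exp\Big(-\int_0^s\frac{dv}{\ell(v)}\Big).$$

By (12), the expectations converge as well.

The likelihood of a history of nested gaps depends only on their lengths. Given these lengths, the origin is therefore uniform in the current gap. So $\ell$ is a Markov process, the familiar tagged fragment of uniform splitting [3]. It jumps at rate $\ell$ and is multiplied by a factor with density $2v$ on $[0,1]$. The time $\zeta$ kills it at rate $1/\ell$.

Applying the generator of the killed process to $\arctan$ gives

$$\ell\int_0^1 2v\arctan(v\ell)\,dv-\Big(\ell+\frac1\ell\Big)\arctan\ell=-1,$$

because $\int_0^\ell2z\arctan z\,dz=(\ell^2+1)\arctan\ell-\ell$. After any time $\varepsilon>0$, the jump rate is at most $\ell(\varepsilon)$, which is integrable. Dynkin's formula yields

$$\int_\varepsilon^s\operatorname{Prob}[\zeta>v]\,dv=\mathrm E[\mathbf 1_{\zeta>\varepsilon}\arctan\ell(\varepsilon)]-\mathrm E[\mathbf 1_{\zeta>s}\arctan\ell(s)].$$

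Almost surely, $\zeta>0$, $\ell(\varepsilon)\to\infty$ as $\varepsilon\to0$, and $\ell(s)\to0$ as $s\to\infty$. Hence $\mathrm E[\zeta]=\pi/2$. □

### 4.4 Further Discussion

The geometric constants of Section 2 are uniform over a small neighbourhood of each target. The upper bound of Theorem 4.6 therefore holds throughout the families of Theorem 3.2, and harmonic mutation is asymptotically optimal on them. For $p=1/2$, Theorem 4.7 gives about $2.22\sqrt r$ steps. No algorithm improves on this by more than a factor of $3.34$ for large $r$, on average over the rotations of Half.

On online Fraction$_c$, the (1+1) NA and BINA have the same asymptotic runtime. Adding the bend and letting the redundant bias evolve changes it by at most a constant factor.

The definition in [7] asks for the *current* point to be optimal. This time equals $T$ whenever all optimal search points have error zero. Examples are Setting 1 with $4\mid r$, and BINA without bias on Quarter with $8\mid r$. In general, the two times agree with probability $1-o(1)$, since $T\le t^*$ w.o.p. and good sequences satisfy $\mathrm{Opt}\subseteq V_{t^*}$. Our upper bounds on the expectation refer to $T$.

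## 5 LOCAL MUTATION AND APPROXIMATION ERROR

We now sharpen Theorems 4.1 and 4.2 of [8]. Throughout, we consider Setting 1 with $D=2$ and $4\mid r$, so that $\operatorname{err}(x)=2d(x)/r$. On either side of the optimum, the misclassified sets are nested. Each unit step away from the optimum adds a *cell* of inputs of measure $2/r$.

The logarithmic factor in [8] comes from waiting until every cell contains a sample. A constant fraction of the cells suffices.

**Theorem 5.1.** *With local mutation, $\mathrm E[T]=\Theta(r)$.*

*Proof.* The lower bound follows from $T\ge d(x_0)$.

For the upper bound, call a distance $j<r/2$ *blocked* if, on both sides of the optimum, the cell between distances $j$ and $j+1$ contains one of the first $r$ samples. The distance $r/2$ is blocked by convention. After time $r$, no outward step from a blocked distance is accepted. Inward steps are always accepted.

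Define $g_j=1$ if $j$ is blocked, and $g_j=1+g_{j+1}$ otherwise. If $g_j>i$, each of the distances $j,\dots,j+i-1$ has an empty cell on some side. There are $2^i$ choices of sides. Each choice contains at least $i/2$ cells on one side, and these are disjoint. Hence

$$\operatorname{Prob}[g_j>i]\le2^i(1-i/r)^r\le(2/e)^i,$$

so $\mathrm E[g_j]=O(1)$.

Condition on the first $r$ samples, and let $\Phi(x)=g_1+\dots+g_{d(x)}$. At distance $j\ge1$, an inward step has probability at least $p/2$ and decreases $\Phi$ by $g_j$. An accepted outward step has probability at most $p/2$ and increases $\Phi$ by $g_{j+1}=g_j-1$. The expected decrease is thus at least $p/2$ in every step after time $r$. By additive drift [10], the expected remaining time is at most the initial potential divided by this decrease. Therefore $\mathrm E[T]\le r+(2/p)\sum_j\mathrm E[g_j]=O(r)$. □

**Theorem 5.2.** *With harmonic mutation, $\mathrm E[\operatorname{err}(x_t)]=O(1/t)$ for all $t\ge CL\ln L$, where $C$ is a sufficiently large constant. For $1\le t\le r/8$, every algorithm has expected error at least $1/(16t)$ after $t$ samples, on average over the grid rotations of Half.*

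*Proof.* Let $\Xi_t$ be the least $\Xi\ge0$ such that, for all $x$,

$$t\operatorname{err}(x)/2-\Xi\le m_t(x)\le2t\operatorname{err}(x)+\Xi.$$

Allowing real angles, apply (4) on each side to the misclassified sets of measure $i/t$, for $0\le i\le t$. By nesting, $\operatorname{Prob}[\Xi_t>\lambda+2]\le4\sum_ie^{-\lambda-i/8}$. Hence $\mathrm E[\Xi_t]=O(1)$.

Put $Z_t=m_t(x_t)$ and $Z'_t=m_t(x_{t-1})$. The new sample is independent of $x_{t-1}$, so for $t\ge2$,

$$\mathrm E[Z'_t]=\mathrm E[Z_{t-1}]+\mathrm E[\operatorname{err}(x_{t-1})]\le\Big(1+\frac2{t-1}\Big)\mathrm E[Z_{t-1}]+O(1/t).$$

With probability at least $\beta=p/(16H_r)$, mutation gives $d(y_t)\le d(x_{t-1})/8$. In that case, $m_t(y_t)\le Z'_t/2+3\Xi_t/2$. As $Z_t\le Z'_t$ always holds,

$$\mathrm E[Z_t]\le(1-\beta/2)\,\mathrm E[Z'_t]+O(\beta).$$

For $t-1\ge8/\beta$, these inequalities combine to $\mathrm E[Z_t]\le(1-\beta/4)\,\mathrm E[Z_{t-1}]+O(\beta)$. When this recursion starts, $Z_t\le t=O(L)$. After $O(L\ln L)$ further steps, and at all later times, $\mathrm E[Z_t]=O(1)$. The upper bound follows from $\operatorname{err}(x_t)\le2(Z_t+\Xi_t)/t$.

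For the lower bound, fix the inputs and the random choices as in Lemma 3.1. The algorithm has at most $2t$ possible outputs. Each has error at most $1/(8t)$ for at most $r/(8t)+1$ rotations. The error therefore exceeds $1/(8t)$ with probability at least $3/4-2t/r\ge1/2$. □

By rotational symmetry, the lower bound also applies to the (1+1) NA on Half itself. Its expected error after $\Theta(\log^2r)$ steps is thus $\Theta(1/\log^2r)$.

Finding the optimum and keeping it take different amounts of time. The probability that $x_t$ is optimal is at most $2t/r$ by Lemma 3.1. It is at least $1-O(r/t)$ by Theorem 5.2 and Markov's inequality. So the first visit occurs after $\Theta(\sqrt r)$ expected steps, whereas the current point is optimal with probability at least $1/2$ only after $\Theta(r)$ steps.

## 6 CONCLUSIONS

We have determined the online optimisation time of the (1+1) NA and BINA in three settings, which include all planar benchmarks of [8]. The plateaus created by a finite training set turn out to be searched at an asymptotically optimal rate by harmonic mutation. The exponent of the runtime depends only on the degrees of freedom of the target.

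The analysis assumes constant dimension, noise-free labels and exactly as many neurons as the target requires. With noisy labels, the version space is typically empty, and a different approach is needed. Several V-neurons with variable biases also remain open, since the bound in Lemma 4.5(a) uses that $X^*$ has dimension at most one.
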